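# PERTURBED SEMI-INFINITE OPTIMIZATION WITH NOISY DATA: AVERAGED EXPANSIONS OF EVERY ORDER FOR ARBITRARY CONTACT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth perturbations of inequalities indexed by an arbitrary compact subset of $\mathbb R^d$, when the data contain a finite-dimensional noise with a smooth, compactly supported density. Nothing is assumed about the contact sets. If the noise interpolates stably at any $k$ points, as a random polynomial of degree $k-1$ does, then the probability of feasibility is of class $C^{k-1,1}$, with bounds independent of the index set in a fixed ball. For polynomial noise this order is sharp.

We obtain three further results. (i) For continuous stationary Gaussian noise whose spectrum has positive Lebesgue measure, the probability is of class $C^\infty$. (ii) For convex problems in $n<k$ variables with a uniform Slater point and a random linear term in the cost, the optimal solution has a density that is locally of class $C^{k-n-1,1}$, jointly in the point and the parameter. (iii) For nonconvex problems on a compact set, with constraints Lipschitz in the decision variable, polynomial noise of sufficiently high degree in the cost and the constraints makes the distribution function of the optimal value as smooth as desired, without any qualification or second-order condition.

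**Key words.** sensitivity analysis, semi-infinite programming, chance constraints, curvature measures, Kergin interpolation, maxima of Gaussian fields

**AMS subject classifications.** 90C31, 90C34, 90C15, 60G15

## 1. Introduction

Consider the family of problems

$$(P_u)\qquad \min_x\{f(x,u):\ G(x,u)_\omega\ge0,\ \forall\omega\in\Omega\},$$

with $x\in\mathbb R^n$ and $\Omega$ compact. Such a constraint requires a design to meet a specification at all frequencies, at all times, or at all points of a body. When the data are uncertain, one wants to know the probability that the specification is met, and the distributions of the optimal value and solution. We ask how smoothly these depend on $u$.

For exact data, the obstacle to a perturbation theory is the curvature of the cone $C_+(\Omega)$ of nonnegative continuous functions. Bonnans and Cominetti [5] expanded the value to second order and the solutions to first order when the contact set, that is, the set of binding constraints, is finite or is a finite union of intervals in a one-dimensional $\Omega$. Besides qualification and second-order conditions, they require quadratic growth away from the contact set, solvability of the linearized problem, and the existence of an epilimit. They close by asking for a treatment of more general contact sets. Smooth contact manifolds with quadratic growth are covered in [6], [7]. Expansions of higher order are classically obtained by reduction to finitely many smooth constraints [12].

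We show that after averaging over finitely many random coefficients no hypothesis on the contact set is needed, and that the order of the expansion is governed by the noise. Here is the model case. Let $\Omega$ be any compact subset of the unit ball of $\mathbb R^d$, let $y\in C(\Omega)$, let $h$ be smooth, and let $Z$ be a random polynomial of degree at most $k-1$ with a smooth, compactly supported density. Then

$$\varphi(u):=\operatorname{Prob}\{y(\omega)+h(\omega,u)\ge Z(\omega),\ \forall\omega\in\Omega\}\tag{1}$$

has Lipschitz derivatives of order $k-1$, with bounds independent of $\Omega$ and $y$, and it need not be of class $C^k$. If $h(\cdot,u)$ stayed in the space where $Z$ takes its values, $\varphi$ would be a convolution. The point is that a fixed finite-dimensional noise regularizes in all smooth directions.

For finitely many linear inequalities with Gaussian noise, the probability is smooth at points where the active rows are always independent [11]. The link between general position and the order of smoothness is also familiar from multivariate splines [15]. These arguments give no bounds that survive when the constraints become dense in a continuum. For infinite systems, the results known to us are of first order; see [19] and, for weighted volumes of convex bodies, [14]. Second derivatives have been obtained for finitely many constraints under regularity assumptions; see [20], and [8] for the related integrals of semi-discrete transport.

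When $h=u$ and $Z$ is Gaussian, (1) is the distribution function of a maximum. Tsirelson [18] studied its density for general processes. Azaïs and Wschebor obtained higher derivatives for smooth nondegenerate processes on an interval [2], and low-order regularity on manifolds [3]. For the stationary fields considered below we obtain all derivatives, for any compact set and any continuous drift.

The proof rests on one observation. Derivatives of $\varphi$ can be written as sums over tuples of binding constraints, with coefficients that are products of two alternating functions. Such a product is bounded by a Gram determinant, and the Gram determinant is exactly the weight that turns the sum into a total curvature. We bound this curvature by the tube argument of Federer [9]. Colliding points are handled by Kergin interpolation [13], [15], whose use for random fields we take from Gass and Stecconi [10] and Ancona and Letendre [1].

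In §2 we state the hypothesis on the noise, and in §3 we prove the basic estimates. They are applied to the probability of feasibility in §4 and to the solutions of convex problems in §5. Section 6 treats nonconvex problems by a different argument. The results are collected in §7.

## 2. Interpolating noise

Let $B$ be the closed unit ball of $\mathbb R^d$, and let $A\subset\mathbb R^N$ and $U\subset\mathbb R^l$ be closed balls. A function on a product of balls is *smooth* if it is of class $C^\infty$ on a neighborhood. We write $\Pi_j$ for the polynomials on $\mathbb R^d$ of degree at most $j$, and $C^{k-1,1}$ for the functions whose derivatives of order $k-1$ are Lipschitz.

Throughout, $\Omega\subset B$ is nonempty and compact. Until §5 the decision variable is regarded as part of $u$, and the constraints are

$$G(\xi,u)_\omega:=y(\omega)+g(\omega,\xi,u)\ge0,\qquad\omega\in\Omega.$$

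Here $y\in C(\Omega)$, the function $g$ is smooth on $B\times A\times U$, and $\xi\in A$ is the noise. We put $e_r:=\partial g/\partial\xi_r$.

Write $\int_{[z_0,\dots,z_i]}\phi$ for the integral of $\phi(\theta_0z_0+\dots+\theta_iz_i)$ with respect to $d\theta_1\cdots d\theta_i$ over $\{\theta\ge0,\ \sum\theta_a=1\}$. Given nodes $\boldsymbol\omega=(\omega_1,\dots,\omega_j)\in B^j$, possibly repeated, the *Kergin interpolant* of a smooth function $h$ is

$$\mathcal K_{\boldsymbol\omega}h(z):=\sum_{i=1}^j\int_{[\omega_1,\dots,\omega_i]}D^{i-1}h(\cdot)(z-\omega_1,\dots,z-\omega_{i-1}).\tag{2}$$

It belongs to $\Pi_{j-1}$, and its norm is at most $C\|h\|_{C^{j-1}(B)}$, uniformly in the nodes. The remainder is [15]

$$h(z)-\mathcal K_{\boldsymbol\omega}h(z)=\int_{[\omega_1,\dots,\omega_j,z]}D^jh(\cdot)(z-\omega_1,\dots,z-\omega_j).\tag{3}$$

Thus $\mathcal K_{\boldsymbol\omega}h=h$ at the nodes, and $\mathcal K_{\boldsymbol\omega}$ is the identity on $\Pi_{j-1}$.

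Our hypothesis on the noise is the following.

$(N_k)$ For $1\le j\le k$ and all $(\boldsymbol\omega,\xi,u)\in B^j\times A\times U$, the polynomials $\mathcal K_{\boldsymbol\omega}e_r(\cdot,\xi,u)$, $1\le r\le N$, span $\Pi_{j-1}$.

It involves neither $\Omega$ nor $y$. We call the noise *additive* if

$$g(\omega,\xi,u)=h(\omega,u)-\sum_r\xi_r\psi_r(\omega).\tag{4}$$

In that case $(N_k)$ depends only on the span of the $\psi_r$. It holds if this span contains $\Pi_{k-1}$. By the uniform bound on $\mathcal K_{\boldsymbol\omega}$, it also holds if the span contains functions sufficiently close in $C^{k-1}(B)$ to each monomial of degree at most $k-1$.

A function on $B^j\times A\times U$ is *alternating* if it changes sign when two nodes are exchanged. Examples are the minors

$$\Delta_m:=\det\big(e_{m_a}(\omega_i,\xi,u)\big)_{i,a\le j},\qquad m\in\{1,\dots,N\}^j.$$

LEMMA 2.1. *Assume $(N_k)$ and let $1\le j\le k$. Every smooth alternating function $b$ on $B^j\times A\times U$ can be written as $b=\sum_mc_m\Delta_m$ with smooth coefficients $c_m$.*

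*Proof.* The linear map $E:\mathbb R^N\to\Pi_{j-1}$ given by $Et:=\sum_rt_r\mathcal K_{\boldsymbol\omega}e_r$ is onto and depends smoothly on $(\boldsymbol\omega,\xi,u)$. Fix a scalar product on $\Pi_{j-1}$, and let $R_1,\dots,R_N$ be the components of $E^*(EE^*)^{-1}\mathcal K_{\boldsymbol\omega}$. The functions $h$ and $\sum_r(R_rh)e_r$ have the same Kergin interpolant, so that

$$h(\omega_i)=\sum_r(R_rh)\,e_r(\omega_i),\qquad 1\le i\le j.\tag{5}$$

Apply $R_{m_a}$ to $b(z_1,\dots,z_j,\xi,u)$ in the variable $z_a$, for each $a$, and call the result $\tilde c_m$. By (2), it is a smooth function of $(\boldsymbol\omega,\xi,u)$. Using (5) in each variable, we get for every permutation $\sigma$

$$b(\omega_{\sigma(1)},\dots,\omega_{\sigma(j)})=\sum_m\tilde c_m\prod_ae_{m_a}(\omega_{\sigma(a)}).$$

Multiplying by the sign of $\sigma$ and summing gives $j!\,b=\sum_m\tilde c_m\Delta_m$. □

Let $\mathcal J_j$ be the set of finite sums of products $cb$, where $c$ and $b$ are smooth on $B^j\times A\times U$ and $b$ is alternating. For $j=0,1$ it contains all smooth functions. It is stable under differentiation in $\xi$ and $u$, and its elements vanish when two nodes coincide. Define the Gram determinant

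$$\Gamma_{\boldsymbol\omega}:=\det\big(\nabla_\xi g(\omega_i,\xi,u)\cdot\nabla_\xi g(\omega_a,\xi,u)\big)_{i,a\le j},$$

with the value $1$ when $j=0$. We denote by Sym and Alt the average and the signed average over permutations of the nodes.

LEMMA 2.2. *Assume $(N_k)$, and let $F\in\mathcal J_j$ with $j\le k$. Then $|\operatorname{Sym}F|\le C\,\Gamma_{\boldsymbol\omega}$ on $B^j\times A\times U$.*

*Proof.* The case $j=0$ is clear. The Cauchy–Binet formula gives $|\Delta_m|\le\Gamma_{\boldsymbol\omega}^{1/2}$. By Lemma 2.1, every smooth alternating function is therefore bounded by a multiple of $\Gamma_{\boldsymbol\omega}^{1/2}$. Finally, $\operatorname{Sym}(cb)=b\operatorname{Alt}c$ is a product of two such functions. □

## 3. Curvature estimates

In this section $\Omega$ is finite, and we seek bounds that do not depend on it. Let $\chi$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,-\varepsilon]$ and to $1$ on $[0,\infty)$. Let $\eta_\omega$, $\omega\in\Omega$, be independent random variables with distribution function $\chi$, and set

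$$W(z):=\prod_{\omega\in\Omega}\chi(z_\omega)=\operatorname{Prob}\{z\ge\eta\},\qquad z\in\mathbb R^\Omega.$$

For $\boldsymbol\omega\in\Omega^j$ put

$$\mu_{\boldsymbol\omega}(\xi,u):=\frac{\partial^jW}{\partial z_{\omega_1}\cdots\partial z_{\omega_j}}\big(G(\xi,u)\big).$$

This is symmetric in the nodes. When they are distinct and form the set $I$, we write $\Gamma_I$ and $\mu_I$, and we have

$$\mu_I=\prod_{\omega\in I}\chi'(G_\omega)\prod_{\omega\notin I}\chi(G_\omega)\ge0.\tag{6}$$

LEMMA 3.1. *For each $j\ge0$ there is a constant $C$, independent of $\Omega$, $y$, $\chi$, and $u\in U$, such that*

$$\sum_{|I|=j}\int_A\Gamma_I\,\mu_I\,d\xi\le C.$$

*Proof.* The cases $j=0$ and $j>N$ are trivial. Fix $u$, let $M\ge1$ bound $|\nabla_\xi g|$ and $\|\nabla_\xi^2g\|$ on $B\times A\times U$, and put $\delta:=1/(2jM)$. Consider the faces

$$\Sigma_I(\eta):=\{\xi\in\operatorname{int}A:\ G(\xi)\ge\eta,\ G_\omega(\xi)=\eta_\omega\ \forall\omega\in I\}.$$

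The map $G_I:=(G_\omega)_{\omega\in I}$ has Jacobian $\Gamma_I^{1/2}$. By (6) and the coarea formula,

$$\int_A\Gamma_I\mu_I\,d\xi=\mathbb E\int_{\Sigma_I(\eta)}\Gamma_I^{1/2}\,d\mathcal H^{N-j}.\tag{7}$$

By Sard's theorem, almost surely $\eta_{I'}$ is a regular value of $G_{I'}$ for every $I'\subset\Omega$. Fix such an $\eta$. The gradients of the binding constraints are then independent at every point. For $|I|=j$ define

$$\Lambda_I(\xi,s):=\xi-\sum_{\omega\in I}s_\omega\nabla G_\omega(\xi),\qquad(\xi,s)\in\Sigma_I(\eta)\times(0,\delta)^I.$$

We claim that these maps are injective and have disjoint images. Suppose that $\Lambda_I(\xi,s)=\Lambda_{I'}(\xi',s')$. For $\omega\in I$ we have $G_\omega(\xi')\ge G_\omega(\xi)$, whence

$$\nabla G_\omega(\xi)\cdot(\xi-\xi')\le\tfrac M2|\xi-\xi'|^2.$$

For $\omega\in I'$ the same holds with $\xi$ and $\xi'$ exchanged. Taking the scalar product of

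$$\xi-\xi'=\sum_Is_\omega\nabla G_\omega(\xi)-\sum_{I'}s'_\omega\nabla G_\omega(\xi')$$

with $\xi-\xi'$, we get $|\xi-\xi'|^2\le j\delta M|\xi-\xi'|^2$. Hence $\xi=\xi'$. Independence of the gradients then gives $I=I'$ and $s=s'$, which proves the claim.

The differential of $\Lambda_I$ is block triangular with respect to the tangent and normal spaces of the manifold $\{G_I=\eta_I\}$. The normal block has determinant $\pm\Gamma_I^{1/2}$. The tangential block differs from the identity by an operator of norm at most $1/2$. So the Jacobian of $\Lambda_I$ is at least $2^{-N}\Gamma_I^{1/2}$.

All the images lie in the set $A'$ of points within distance $1$ of $A$. The area formula yields

$$2^{-N}\delta^j\sum_{|I|=j}\int_{\Sigma_I(\eta)}\Gamma_I^{1/2}\,d\mathcal H^{N-j}\le\operatorname{vol}A',$$

and we conclude by (7). □

For $F\in\mathcal J_j$ and $\rho\in C_c^\infty(\operatorname{int}A)$, not necessarily nonnegative, define

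$$T_j[F,\rho](u):=\sum_{\boldsymbol\omega\in\Omega^j}\int\rho(\xi)\,F(\boldsymbol\omega,\xi,u)\,\mu_{\boldsymbol\omega}(\xi,u)\,d\xi.$$

Only distinct nodes contribute. Differentiation in $u$ creates repeated nodes, for which $\mu_{\boldsymbol\omega}$ has no sign. The next proof removes them by an integration by parts in the noise.

PROPOSITION 3.2. *Assume $(N_k)$. Let $F\in\mathcal J_j$, and let $\gamma$ be a multi-index with $j+|\gamma|\le k$. Then*

$$|\partial_u^\gamma T_j[F,\rho]|\le C\|\rho\|_{C^{|\gamma|}}\quad\text{on }U,$$

*where $C$ is independent of $\Omega$, $y$, $\chi$, and $\rho$.*

*Proof.* We use induction on $|\gamma|$, for all $j$ and $F$ at once. Since $\mu_{\boldsymbol\omega}$ is symmetric, $F$ may be replaced by $\operatorname{Sym}F$ in the sum. The case $\gamma=0$ thus follows from (6) and Lemmas 2.2 and 3.1.

Let a dot denote differentiation in one component of $u$. By Lemma 2.1 and linearity we may suppose that $F=c\Delta_m$, with $\Delta_m=1$ if $j=0$. The chain rule gives

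$$\dot\mu_{\boldsymbol\omega}=\sum_{\omega\in\Omega}\dot g(\omega)\,\mu_{(\boldsymbol\omega,\omega)},\qquad\partial_r\mu_{\boldsymbol\omega}=\sum_{\omega\in\Omega}e_r(\omega)\,\mu_{(\boldsymbol\omega,\omega)},\tag{8}$$

where $\partial_r:=\partial/\partial\xi_r$.

Let $b_0(\boldsymbol\omega,\omega)$ be the determinant of the functions $e_{m_1},\dots,e_{m_j},\dot g$ at the nodes $\omega_1,\dots,\omega_j,\omega$. For $1\le a\le j$, let $b_a(\boldsymbol\omega)$ be obtained from $\Delta_m$ by replacing $e_{m_a}$ with $\dot g$. Expanding $b_0$ along its last row, we find

$$\Delta_m(\boldsymbol\omega)\,\dot g(\omega)=b_0(\boldsymbol\omega,\omega)+\sum_{a=1}^jb_a(\boldsymbol\omega)\,e_{m_a}(\omega).$$

Together with (8), this gives

$$\Delta_m\,\dot\mu_{\boldsymbol\omega}=\sum_{\omega\in\Omega}b_0(\boldsymbol\omega,\omega)\,\mu_{(\boldsymbol\omega,\omega)}+\sum_{a=1}^jb_a\,\partial_{m_a}\mu_{\boldsymbol\omega}.$$

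Multiply by $\rho c$, sum over $\boldsymbol\omega$, and integrate the last terms by parts. We obtain

$$\dot T_j[F,\rho]=T_j[\dot F,\rho]+T_{j+1}[cb_0,\rho]-\sum_{a=1}^j\Big(T_j[\partial_{m_a}(cb_a),\rho]+T_j[cb_a,\partial_{m_a}\rho]\Big).\tag{9}$$

The functions $b_0,\dots,b_j$ are alternating. Hence $cb_0\in\mathcal J_{j+1}$, and the other coefficients in (9) belong to $\mathcal J_j$. None of them depends on $\Omega$, $y$, $\chi$, or $\rho$. The induction hypothesis therefore applies to every term. □

*Remark.* In the additive case with $h(\omega,u)=uh_0(\omega)$ and $\psi_1=1$, the second derivative of $T_0[1,\rho]$ equals

$$\sum_\omega h_0(\omega)^2\int\mu_\omega\,\partial_1\rho\,d\xi-\frac12\sum_{\omega\ne\omega'}\big(h_0(\omega)-h_0(\omega')\big)^2\int\mu_{(\omega,\omega')}\,\rho\,d\xi.$$

Distant pairs account for exchanges of the binding constraint. Neighboring pairs in a fine one-dimensional grid formally produce an average of $(h_0')^2/\partial_\omega^2G$, which is the curvature term of [5] at a nondegenerate contact point. This interpretation is not used below.

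## 4. The probability of feasibility

We return to a general compact $\Omega$. Fix finite sets $\Omega_\nu$ increasing to a dense subset of $\Omega$, and functions $\chi_\nu$ as in §3 with $\varepsilon_\nu\to0$. Define

$$\varphi(u):=\int\rho(\xi)\,\mathbf 1\{G(\xi,u)\in C_+(\Omega)\}\,d\xi.$$

PROPOSITION 4.1. *Assume $(N_k)$ with $k\ge1$, and let $\rho\in C_c^\infty(\operatorname{int}A)$. Then*

$$\|\varphi\|_{C^{k-1,1}(U)}\le C\|\rho\|_{C^k},$$

*with $C$ independent of $\Omega$, $y$, and $\rho$. For additive noise, a bound independent of $\Omega$ and $y$ also holds for each $\rho$ in the Schwartz class of $\mathbb R^N$.*

*Proof.* Let $\varphi_\nu$ be the function $T_0[1,\rho]$ associated with $\Omega_\nu$ and $\chi_\nu$. If $G(\xi,u)\ge0$, the product $\prod_{\Omega_\nu}\chi_\nu(G_\omega)$ equals $1$. Otherwise it vanishes for large $\nu$, by continuity and density. Thus $\varphi_\nu\to\varphi$ pointwise. Proposition 3.2 bounds $\varphi_\nu$ in $C^k(U)$, and the first assertion follows from the Arzelà–Ascoli theorem.

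For the second, use a partition of unity to write $\rho=\sum_{t\in\mathbb Z^N}\rho_t(\cdot-t)$, where the $\rho_t$ are supported in the interior of a fixed ball and $\sum_t\|\rho_t\|_{C^k}<\infty$. Translating $\xi$ by $t$ only replaces $y$ by $y-\sum_rt_r\psi_r$. Since $C$ does not depend on $y$, the estimates can be summed. □

*Remark.* Subtracting an additional parameter from $g$ preserves $(N_k)$. So, for a probability density $\rho\in C_c^\infty(\operatorname{int}A)$, the distribution function of $\min_\omega G(\xi,u)_\omega$ is locally of class $C^{k-1,1}$, jointly in the level and in $u$. Integration in the level shows that the expected minimum belongs to $C^{k-1,1}(U)$.

*Remark.* Let $k\ge3$ and consider the chance-constrained problem $\min_x\{f(x,u):\varphi(x,u)\ge p\}$ with $f$ smooth. By Proposition 4.1 it is a nonlinear program with one constraint of class $C^{k-1}$. Suppose that at a Karush–Kuhn–Tucker point the multiplier is positive, $\nabla_x\varphi\ne0$, and the Hessian of the Lagrangian is positive definite on the tangent space. The implicit function theorem then gives a branch of local solutions of class $C^{k-2}$.

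The order in Proposition 4.1 cannot be raised, whatever the density.

PROPOSITION 4.2. *Let $Z$ have a probability density in the Schwartz class of $\Pi_{k-1}$. There exist a set $\Omega$ of $k+1$ points, a function $y$, and a smooth $h$ such that the function* (1), *with $u\in\mathbb R$, is not of class $C^k$ near $0$.*

*Proof.* Let $\Omega$ consist of distinct collinear points $\omega_0,\dots,\omega_k$. The vector $(Z(\omega_1),\dots,Z(\omega_k))$ has a Schwartz density $r$. By Lagrange interpolation on the line, $Z(\omega_0)=\sum_{a=1}^k\ell_aZ(\omega_a)$ with all $\ell_a\ne0$.

Choose $\bar z$ with $r(\bar z)>0$. Put $y(\omega_a):=\bar z_a$ for $a\ge1$ and $y(\omega_0):=\ell\cdot\bar z$. Let $h=uh_0$, where $h_0$ equals $1$ at $\omega_0$ and $0$ at the other points. Then

$$\varphi(u)=\int_{z\le0}r(\bar z+z)\,\mathbf 1\{\ell\cdot z\le u\}\,dz.$$

Integrating by parts twice in each variable, we see that the Fourier transform of $\varphi'$ is

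$$\int_{z\le0}r(\bar z+z)e^{-i\tau\ell\cdot z}\,dz=r(\bar z)\prod_{a=1}^k(-i\tau\ell_a)^{-1}+O(|\tau|^{-k-1}),\qquad|\tau|\to\infty.$$

Hence the distribution $\varphi^{(k+1)}$ is the sum of a function in $L^2(\mathbb R)$ and a nonzero multiple of the Dirac mass at $0$. So $\varphi^{(k)}$ jumps at $0$. □

The uniformity in $y$ allows us to pass to infinite-dimensional noise by conditioning.

PROPOSITION 4.3. *Let $Z$ be a centered stationary Gaussian field on $\mathbb R^d$ with continuous paths. Assume that the support of its spectral measure $\sigma$ has positive Lebesgue measure. Then, for every smooth $h$, the function* (1) *is of class $C^\infty$, and each derivative is bounded on $U$ independently of $\Omega\subset B$ and $y\in C(\Omega)$. In particular, $\max_\Omega(Z-y)$ has a density of class $C^\infty$.*

*Proof.* Let $\mathcal H_0$ be the space of functions

$$\psi(\omega)=\int e^{i\tau\cdot\omega}\phi(\tau)\,d\sigma(\tau),$$

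where $\phi\in L^2(\sigma)$ has bounded support and $\phi(-\tau)=\overline{\phi(\tau)}$. They are real and smooth. By the spectral representation, each is of the form $\psi(\omega)=\mathbb E[\xi Z(\omega)]$ for some $\xi$ in the Gaussian space generated by $Z$.

Suppose that a real, compactly supported distribution annihilates $\mathcal H_0$. Its Fourier transform then vanishes on the support of $\sigma$. Being real analytic, the transform vanishes identically. By the Hahn–Banach theorem, $\mathcal H_0$ is dense in $C^\infty(\mathbb R^d)$.

Fix $k$. By the observation following (4), there are $\psi_1,\dots,\psi_N\in\mathcal H_0$ satisfying $(N_k)$. After passing to a suitable basis of their span, we may suppose that the corresponding variables $\xi_r$ are orthonormal. The continuous field $Z':=Z-\sum_r\xi_r\psi_r$ is then independent of $\xi$.

Conditionally on $Z'$, we are in the additive case of Proposition 4.1, with $y-Z'$ in place of $y$. The bound in $C^{k-1,1}(U)$ does not depend on $Z'$, so it survives taking the expectation. Since $k$ is arbitrary, the first assertion follows. For the second, take $h(\omega,u)=u$. □

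## 5. Distribution of solutions

We now display the decision variable and consider

$$\min_{x\in\mathbb R^n}\{f(x,u)-a\cdot x:\ G(\xi,x,u)_\omega:=y(\omega)+g(\omega,\xi,x,u)\ge0,\ \forall\omega\in\Omega\}.\tag{10}$$

The functions $f$ and $g$ are smooth. The random vectors $a$ and $\xi$ are independent, with densities $\rho_0\in C_c^\infty(\mathbb R^n)$ and $\rho\in C_c^\infty(\operatorname{int}A)$. We denote the solution set by $S(u)$ and make two assumptions.

(H1) For $(\omega,\xi,u)\in\Omega\times A\times U$, the function $f$ is convex in $x$ and $g$ is concave in $x$.

(H2) There are $\bar x\in\mathbb R^n$ and $\kappa>0$ such that $G(\xi,\bar x,u)_\omega\ge\kappa$ on $\Omega\times A\times U$.

Strict convexity is not required, so linear semi-infinite programs are included.

PROPOSITION 5.1. *Assume* (H1), (H2), *and let $(N_k)$ hold at all parameters $(x,u)\in\mathbb R^n\times U$, with $k>n$. For each $u$, the set $S(u)$ almost surely has at most one point. There is a function $p$, locally of class $C^{k-n-1,1}$ on $\mathbb R^n\times U$, such that*

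$$\mathbb E\sum_{x\in S(u)}\Theta(x)=\int\Theta(x)\,p(x,u)\,dx\qquad\forall\,\Theta\in C_c(\mathbb R^n),\ u\in U.$$

*Proof.* Fix a closed ball $X\subset\mathbb R^n$, and let $\Theta$ be supported in $X$. Let $S_\nu(u)$ be the solution set of the problem with constraints $G_\omega\ge\eta_\omega$, $\omega\in\Omega_\nu$. Here the $\eta_\omega$ have distribution function $\chi_\nu$ and are independent of each other and of $(a,\xi)$.

*Step 1: a formula for the finite problem.* Fix $u$ and $\xi$. For $I\subset\Omega_\nu$ define

$$\Phi_I(x,\lambda):=\Big(\nabla_xf-\sum_{\omega\in I}\lambda_\omega\nabla_xG_\omega,\ G_I\Big),\qquad(x,\lambda)\in\mathbb R^n\times\mathbb R^I.$$

We use Sard's theorem as in [17]. For almost all $(a,\eta)$ and all $I$, the vector $\eta_I$ is a regular value of $x\mapsto G_I$, and $(a,\eta_I)$ is a regular value of $\Phi_I$. Moreover, $(a,\eta_I)$ avoids the image under $\Phi_I$ of the null set where some $\lambda_\omega$ vanishes.

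For such $(a,\eta)$, a point $x$ is optimal if and only if there are $I$ and $\lambda>0$ with

$$\Phi_I(x,\lambda)=(a,\eta_I),\qquad G_\omega>\eta_\omega\quad\forall\omega\notin I.$$

The pair $(I,\lambda)$ is determined by $x$, and $|I|\le n$. Since $(a,\eta_I)$ is a regular value, there are at most countably many optimal points. The set $S_\nu(u)$ is convex, so it has at most one.

Apply the area formula to each $\Phi_I$, and then integrate in $\xi$. By (6), we get $\mathbb E\sum_{S_\nu(u)}\Theta=\int\Theta\,p_\nu\,dx$, where

$$p_\nu(x,u)=\sum_{|I|\le n}\int\rho\,\mu_I\int_{\lambda>0}\rho_0\Big(\nabla_xf-\sum_I\lambda_\omega\nabla_xG_\omega\Big)\,|\det\Phi_I'|\,d\lambda\,d\xi.\tag{11}$$

*Step 2: uniform bounds.* We have

$$\Phi_I'=\begin{pmatrix}Q&-E^{\mathsf T}\\E&0\end{pmatrix},\qquad Q:=\nabla_x^2f-\sum_I\lambda_\omega\nabla_x^2g(\omega),$$

where the rows of $E$ are the vectors $\nabla_xg(\omega)$, $\omega\in I$. By (H1), the symmetric part of $\Phi_I'$ is positive semidefinite. Hence $\det\Phi_I'\ge0$, and the absolute value in (11) may be dropped.

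Where the integrand of (11) is nonzero, $G_\omega\le0$ for $\omega\in I$. Concavity and (H2) then give $\nabla_xG_\omega\cdot(\bar x-x)\ge\kappa$. Since $\rho_0$ has compact support, it follows that $\sum_I\lambda_\omega<\bar\lambda$ for $(x,u)\in X\times U$, with $\bar\lambda$ independent of $\nu$.

For $\boldsymbol\omega\in B^j$ define

$$F_j(\boldsymbol\omega,\xi,x,u):=\frac1{j!}\int_{(0,\bar\lambda)^j}\rho_0\Big(\nabla_xf-\sum_i\lambda_i\nabla_xg(\omega_i)\Big)\det\begin{pmatrix}Q&-E^{\mathsf T}\\E&0\end{pmatrix}d\lambda,$$

with $Q$ and $E$ formed from the nodes $\omega_i$. This function is smooth and symmetric in the nodes. Expand the determinant along its last $j$ rows. The $j\times j$ minors of $E$ are alternating and do not depend on $\lambda$, so $F_j\in\mathcal J_j$. Consequently

$$p_\nu=\sum_{j=0}^nT_j[F_j,\rho]\quad\text{on }X\times U.$$

Proposition 3.2 applies with $X\times U$ as parameter set, since its proof does not use the shape of that set. It bounds $p_\nu$ in $C^{k-n}(X\times U)$. A subsequence therefore converges uniformly to some $p\in C^{k-n-1,1}(X\times U)$.

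*Step 3: identification of the limit.* Fix $u$ and $\xi$. The feasible set of (10) is nonempty, closed, and convex. The set $S(u)$ is the subdifferential at $a$ of the conjugate of the sum of $f$ and the indicator of this set. It is thus empty or a singleton for almost every $a$.

Since $-\varepsilon_\nu\le\eta_\omega\le0$, the approximate feasible sets contain the exact one, and every limit of approximately feasible points is feasible. So every limit of points of $S_\nu(u)$ belongs to $S(u)$. If $S(u)$ is empty, then $S_\nu(u)\cap X$ is empty for large $\nu$.

If $S(u)=\{x^*\}$, the same argument shows that the minimizers of the approximate problems over $\{|x-x^*|\le1\}$ converge to $x^*$. They are eventually interior to this ball, and hence global minimizers by convexity.

Thus $\sum_{S_\nu(u)}\Theta\to\sum_{S(u)}\Theta$ almost surely, and dominated convergence gives the required identity. The functions $p$ obtained from two nested balls agree on the smaller one, being continuous densities of the same measure. □

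## 6. Nonconvex problems

Formula (11) counts stationary points, so without convexity it no longer identifies the global minimizer. We use a different argument, which needs more noise. Let $X$ be a nonempty compact subset of the unit ball of $\mathbb R^n$, and let $v(u)\in\mathbb R\cup\{+\infty\}$ be the value of

$$\min_{x\in X}\{f_0(x)+f(x,u)+\pi_0(x):\ g_0(x,\omega)+g(x,\omega,u)+\pi_1(x,\omega)\ge0,\ \forall\omega\in\Omega\}.\tag{12}$$

We assume the following.

(H3) The functions $f$ and $g$ are of class $C^\infty$ on the whole space, $f_0\in C(X)$, $g_0\in C(X\times\Omega)$, and $g_0$ is Lipschitz in $x$, uniformly in $\omega$.

(H4) The pair $(\pi_0,\pi_1)$ has a $C_c^\infty$ density on the space $\mathcal Q_D$ of pairs of polynomials of degree at most $D$, the first in $x$ and the second in $(x,\omega)$.

PROPOSITION 6.1. *For every $k$ there is an integer $D_0=D_0(k,n,d)$ such that, under* (H3) *and* (H4) *with $D\ge D_0$, the function $\Psi(s,u):=\operatorname{Prob}\{v(u)\le s\}$ is of class $C^k$.*

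The proof is postponed to the end of the section. We first show that, with high probability, all the points that matter lie in a few small balls. The next lemma is a continuous, multipoint form of the isolation arguments of [16] and [4]. An *$\ell$-maximizer* is a point where a function is within $\ell$ of its maximum; $\ell$-minimizers are defined likewise.

LEMMA 6.2. *Let $D\ge J\ge1$, $c\ge1$, $R>0$, and $\alpha:=1/(J^2+dJ(J+1))$. Let $Y\subset B$ be compact, $F\in C(Y)$, and $0<\ell\le1$. Consider the $\pi\in\Pi_D$ with $\|\pi\|\le R$ for which $F+\pi$ has $J+1$ $c\ell$-maximizers at mutual distances at least $\ell^\alpha$. They form a set of measure at most $C\ell^{J-1}$, where $C$ depends only on $J,D,c,R,d$.*

*Proof.* Put $r:=\ell^\alpha$ and $\delta:=c_1r^J$, where $c_1\le1/4$ is a small constant depending on $J$. Take a $\delta$-net of $B$ with $O(\delta^{-d})$ points. The maximizers in question lie within $\delta$ of net points $z_0,\dots,z_J$ whose mutual distances are at least $r/2$.

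Fix such a tuple, and let $Y_a:=Y\cap\{|z-z_a|\le\delta\}$. The polynomials

$$L_i(z):=\prod_{a\ne i}\frac{(z-z_a)\cdot(z_i-z_a)}{|z_i-z_a|^2},\qquad1\le i\le J,$$

have degree $J$ and norm $O(r^{-J})$, and $L_i(z_a)=\delta_{ia}$. If $c_1$ is small, then $|L_i-\delta_{ia}|\le1/(4J)$ on $Y_a$. Put $M_a(\pi):=\max_{Y_a}(F+\pi)$. With $t_0:=0$, we obtain

$$\Big|M_a\Big(\pi+\sum_{i=1}^Jt_iL_i\Big)-M_a(\pi)-t_a\Big|\le\tfrac14\|t\|_\infty.$$

The polynomials associated with our tuple belong to $\mathcal E:=\{\pi:|M_a(\pi)-M_0(\pi)|\le c\ell\ \forall a\}$. If $\pi$ and $\pi+\sum t_iL_i$ both lie in $\mathcal E$, then $\|t\|_\infty\le2c\ell+\|t\|_\infty/2$. So every section of $\mathcal E$ parallel to the $J$-dimensional span of the $L_i$ has diameter $O(\ell r^{-J})$.

By Fubini's theorem, $\mathcal E\cap\{\|\pi\|\le R\}$ has measure $O(\ell^Jr^{-J^2})$. There are $O(r^{-dJ(J+1)})$ tuples, and the choice of $\alpha$ gives the result. □

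For the remaining $\pi$ with $\|\pi\|\le R$, a maximal separated family shows that the $c\ell$-maximizers are covered by $J$ balls of radius $\ell^\alpha$ centered in $Y$.

For a pair $H=(H^0,H^1)\in C(X)\times C(X\times\Omega)$, with the maximum norm, put

$$m_H(x):=\min\Big\{H^0(x),\ \min_\Omega H^1(x,\cdot)\Big\},\qquad M(H):=\max_Xm_H.$$

Let $R_\ell(H)$ be the set of $(x,\omega)$ such that $x$ is an $\ell$-maximizer of $m_H$ and $\omega$ is an $\ell$-minimizer of $H^1(x,\cdot)$. If $\tilde H$ and $\hat H$ are both within $\ell/2$ of $H$, then

$$|M(\tilde H)-M(\hat H)|\le\max_{(x,\omega)\in R_\ell(H)}\max\big\{|\tilde H^0-\hat H^0|(x),\ |\tilde H^1-\hat H^1|(x,\omega)\big\}.\tag{13}$$

Indeed, let $x$ maximize $m_{\tilde H}$ and let $\omega$ minimize $\hat H^1(x,\cdot)$. Then $(x,\omega)\in R_\ell(H)$, and

$$M(\tilde H)\le\min\{\tilde H^0(x),\tilde H^1(x,\omega)\},\qquad M(\hat H)\ge\min\{\hat H^0(x),\hat H^1(x,\omega)\}.$$

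Subtracting, and then exchanging the roles of $\tilde H$ and $\hat H$, gives (13).

Write $w:=(s,u)$, $\zeta:=(-\pi_0,\pi_1)$, and

$$H_w:=\big(s-f_0-f(\cdot,u),\ g_0+g(\cdot,\cdot,u)\big).$$

Then $v(u)\le s$ if and only if $M(H_w+\zeta)\ge0$.

LEMMA 6.3. *Assume* (H3). *For every integer $K\ge1$ there are an integer $J$ and a number $\beta>0$, depending only on $K,n,d$, with the following property. Let $D\ge J$, and restrict $w$ and $\zeta\in\mathcal Q_D$ to bounded sets. For each $w$ and $0<\ell\le1$, and for all $\zeta$ outside a set of measure $C\ell^K$, the set $R_\ell(H_w+\zeta)$ is covered by $J$ balls of radius $3\ell^\beta$ centered in $X\times\Omega$. The constant $C$ is independent of $w$ and $\ell$.*

*Proof.* Put $H:=H_w+\zeta$ and $J_1:=K+1$. Adding the same polynomial in $x$ to both components of $H$ adds it to $m_H$. Apply Lemma 6.2 in dimension $n$, together with Fubini's theorem. Outside a set of measure $O(\ell^K)$, the $\ell$-maximizers of $m_H$ are covered by $J_1$ balls of radius $r:=\ell^{\alpha_1}$ centered in $X$.

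Fix an $r$-net of $X$ with $O(r^{-n})$ points. These maximizers then lie within $2r$ of $J_1$ net points. If $|x-x'|\le2r$, the Lipschitz hypothesis shows that every $\ell$-minimizer of $H^1(x,\cdot)$ is a $cr$-minimizer of $H^1(x',\cdot)$, for a fixed $c$.

Choose $J_2$ with $\alpha_1(J_2-1-n)\ge K$. At each net point $x'$ apply Lemma 6.2 to $-H^1(x',\cdot)$, with $J_2$ and $r$ in place of $J$ and $\ell$, using the polynomials in $\omega$ alone. The union of the exceptional sets has measure $O(r^{J_2-1-n})=O(\ell^K)$. Outside it, the $cr$-minimizers at every net point are covered by $J_2$ balls of radius $r^{\alpha_2}$. We may take $J:=J_1J_2$ and $\beta:=\alpha_1\alpha_2$. □

*Proof of Proposition* 6.1. Let $K:=2k+2$, take $J$ and $\beta$ from Lemma 6.3, and choose an integer $m\ge K/\beta$. Put $D_0:=Jm$. Let $\rho$ be the density of $\zeta$.

Fix $w_0$ in a bounded set and a small $t>0$, and put $\ell:=\sqrt t$. All constants below are independent of $w_0$ and $t$. Using a partition of unity on a grid of mesh proportional to $\ell$, write $\rho=\sum_i\rho_i$. Here $\rho_i\ge0$ is supported in a cube $Q_i$ that meets the support of $\rho$ and has diameter at most $\ell/4$ for the maximum norm of pairs, and

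$$\sum_i\|\partial^\gamma\rho_i\|_{L^1}\le C_\gamma\ell^{-|\gamma|}.\tag{14}$$

Call $Q_i$ *good* if it contains a point $\zeta_i$ such that $R_\ell(H_{w_0}+\zeta_i)$ has the covering of Lemma 6.3. The other cubes lie in the exceptional set, so their total contribution to $\Psi$ is $O(\ell^K)$.

For a good cube, take as nodes the centers of the covering, each repeated $m$ times. Both components of $H_w-H_{w_0}$ are smooth, since $f_0$ and $g_0$ cancel. Let $\kappa_i(w)\in\mathcal Q_D$ be the pair of their Kergin interpolants, the first being taken at the $x$-components of the nodes.

By (2), $\kappa_i(w_0)=0$, and each derivative of $\kappa_i$ is bounded independently of the nodes. By (3), the interpolation error on $R_\ell(H_{w_0}+\zeta_i)$ is $O(\ell^{\beta m})=O(\ell^K)$.

Let $\zeta\in Q_i$ and $|w-w_0|\le t$. Both $H_w+\zeta$ and $H_{w_0}+\zeta+\kappa_i(w)$ are within $\ell/4+Ct\le\ell/2$ of $H_{w_0}+\zeta_i$. Hence (13) gives

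$$|M(H_w+\zeta)-M(H_{w_0}+\zeta+\kappa_i(w))|\le C\ell^K.$$

The two values thus have the same sign unless $|M(H_w+\zeta)|\le C\ell^K$. That event has probability $O(\ell^K)$, because adding a constant to both components of $\zeta$ adds it to $M$. After a translation in each integral we obtain, for $|w-w_0|\le t$,

$$\Psi(w)=\sum_{Q_i\text{ good}}\int\mathbf 1\{M(H_{w_0}+\zeta)\ge0\}\,\rho_i(\zeta-\kappa_i(w))\,d\zeta+O(\ell^K).$$

By (14), the derivatives of order $K$ of the sum are $O(\ell^{-K})$. Since $(t/\ell)^K=\ell^K=t^{k+1}$, Taylor's formula provides a polynomial $P$ of degree less than $K$ with

$$|\Psi(w)-P(w)|\le Ct^{k+1}\qquad\text{for }|w-w_0|\le t.\tag{15}$$

Choose a smooth kernel $\theta$ supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,K$. Let $\theta_t$ be its dilation to scale $t$ with the same integral. Then $\theta_t*P=\theta_{t/2}*P=P$. The function $\Psi$ is bounded and measurable, and (15) yields

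$$|\partial^\gamma(\theta_t*\Psi-\theta_{t/2}*\Psi)(w_0)|\le Ct^{k+1-|\gamma|},\qquad|(\theta_t*\Psi-\Psi)(w_0)|\le Ct^{k+1}.$$

Along $t=2^{-\nu}$, the smooth functions $\theta_t*\Psi$ therefore converge to $\Psi$ locally in $C^k$. □

## 7. Conclusion

We now collect the results. In all of them $\Omega$ is an arbitrary nonempty compact subset of $B$.

THEOREM 7.1 (main result). *Let $k\ge1$.*

(a) *Let $g$ be smooth and satisfy $(N_k)$, and let $\xi$ have a density in $C_c^\infty(\operatorname{int}A)$. For every $y\in C(\Omega)$, the function*

$$u\mapsto\operatorname{Prob}\{y+g(\cdot,\xi,u)\in C_+(\Omega)\}$$

*belongs to $C^{k-1,1}(U)$, with a bound independent of $\Omega$ and $y$. For additive noise in $\Pi_{k-1}$, it need not be of class $C^k$.*

(b) *Let $Z$ be a continuous centered stationary Gaussian field whose spectral measure has a support of positive Lebesgue measure. For $y$ continuous and $h$ smooth, the probability* (1) *is of class $C^\infty$, and so is the density of $\max_\Omega(Z-y)$.*

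(c) *For the convex problem* (10), *under* (H1), (H2), *and $(N_k)$ with $k>n$, there is almost surely at most one solution for each $u$. Its distribution, restricted to the event that it exists, has a density that is locally of class $C^{k-n-1,1}$ in $(x,u)$.*

(d) *For the problem* (12), *under* (H3) *and* (H4) *with $D\ge D_0(k+1,n,d)$, there is almost surely at most one solution $x_u$ for each $u$. For every smooth $\Theta$, the functions*

$$\operatorname{Prob}\{v(u)\le s\},\qquad\mathbb E\big[v(u);\,v(u)<\infty\big],\qquad\mathbb E\big[\Theta(x_u);\,v(u)<\infty\big]$$

*are of class $C^k$.*

*Proof.* Parts (a)–(c) are Propositions 4.1–4.3 and 5.1. We prove (d).

Fix all the noise except the linear coefficients of $\pi_0$. If the feasible set is nonempty, the value is a finite concave function of these coefficients, and each solution is a supergradient. Differentiability almost everywhere gives uniqueness.

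Now add $\tau\Theta(x)$ to the cost, and regard $\tau$ as a further parameter. This does not change the feasible set. By Proposition 6.1, $\Psi(s,u,\tau)$ is of class $C^{k+1}$. For $(u,\tau)$ in a bounded set, all finite values of $v$ lie in a fixed interval $(-L,L)$, so that

$$\mathbb E\big[v(u,\tau);\,v<\infty\big]=L\Psi(L,u,\tau)-\int_{-L}^L\Psi(s,u,\tau)\,ds.$$

This expectation is thus of class $C^{k+1}$. When the solution is unique, compactness gives $\partial_\tau v(u,0)=\Theta(x_u)$. The difference quotients in $\tau$ are bounded by $\max_X|\Theta|$, so we may differentiate under the expectation. This proves the last assertion. □

*Concluding remarks.* Part (d) gives expansions of any prescribed order for the distribution of the value and for smooth statistics of the solution. It assumes no qualification condition, no second-order condition, and nothing about contact sets or the linearized problem. These are statements about averages. Our constants blow up as the noise tends to zero, so they do not settle the question raised in [5] for a single problem with exact data.

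Only in (a) have we shown the order to be optimal. The degree required in (d) is very large. We do not know whether a degree linear in $k$ would suffice there, as it does in (a) and (c).

## REFERENCES

[1] M. ANCONA AND T. LETENDRE, *Multijet bundles and application to the finiteness of moments for zeros of Gaussian fields*, Anal. PDE, 18 (2025).

[2] J.-M. AZAÏS AND M. WSCHEBOR, *On the regularity of the distribution of the maximum of one-parameter Gaussian processes*, Probab. Theory Related Fields, 119 (2001), pp. 70–98.

[3] J.-M. AZAÏS AND M. WSCHEBOR, *On the distribution of the maximum of a Gaussian field with d parameters*, Ann. Appl. Probab., 15 (2005), pp. 254–278.

[4] R. BEIER AND B. VÖCKING, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), pp. 855–881.

[5] J. F. BONNANS AND R. COMINETTI, *Perturbed optimization in Banach spaces III: Semi-infinite optimization*, SIAM J. Control Optim., 34 (1996), pp. 1555–1567.

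[6] J. F. BONNANS, R. COMINETTI, AND A. SHAPIRO, *Sensitivity analysis of optimization problems under second order regular constraints*, Math. Oper. Res., 23 (1998), pp. 806–831.

[7] J. F. BONNANS AND A. SHAPIRO, *Perturbation Analysis of Optimization Problems*, Springer-Verlag, New York, 2000.

[8] F. DE GOURNAY, J. KAHN, AND L. LEBRAT, *Differentiation and regularity of semi-discrete optimal transport with respect to the parameters of the discrete measure*, arXiv:1803.00827, 2018.

[9] H. FEDERER, *Curvature measures*, Trans. Amer. Math. Soc., 93 (1959), pp. 418–491.

[10] L. GASS AND M. STECCONI, *The number of critical points of a Gaussian field: Finiteness of moments*, Probab. Theory Related Fields, 190 (2024).

[11] R. HENRION AND W. RÖMISCH, *Lipschitz and differentiability properties of quasi-concave and singular normal distribution functions*, Ann. Oper. Res., 177 (2010), pp. 115–125.

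[12] R. HETTICH AND K. O. KORTANEK, *Semi-infinite programming: Theory, methods, and applications*, SIAM Rev., 35 (1993), pp. 380–429.

[13] P. KERGIN, *A natural interpolation of $C^K$ functions*, J. Approx. Theory, 29 (1980), pp. 278–293.

[14] L. KRYVONOS AND D. LANGHARST, *Weighted Minkowski's existence theorem and projection bodies*, arXiv:2111.10923, 2021.

[15] C. A. MICCHELLI, *A constructive approach to Kergin interpolation in $\mathbb R^k$: Multivariate B-splines and Lagrange interpolation*, Rocky Mountain J. Math., 10 (1980), pp. 485–497.

[16] K. MULMULEY, U. V. VAZIRANI, AND V. V. VAZIRANI, *Matching is as easy as matrix inversion*, Combinatorica, 7 (1987), pp. 105–113.

[17] J. E. SPINGARN AND R. T. ROCKAFELLAR, *The generic nature of optimality conditions in nonlinear programming*, Math. Oper. Res., 4 (1979), pp. 425–430.

[18] B. S. TSIRELSON, *The density of the distribution of the maximum of a Gaussian process*, Theory Probab. Appl., 20 (1975), pp. 847–856.

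[19] W. VAN ACKOOIJ, R. HENRION, AND P. PÉREZ-AROS, *Generalized gradients for probabilistic/robust (probust) constraints*, Optimization, 69 (2020), pp. 1451–1479.

[20] W. VAN ACKOOIJ AND J. MALICK, *Second-order differentiability of probability functions*, Optim. Lett., 11 (2017), pp. 179–194.
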